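# From Current to Peak Curvature: Anchored FTPL for Online Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Pabbaraju and Tewari (2026) showed that Follow-the-Perturbed-Leader (FTPL) can interpolate between $O(\sqrt T)$ and $O(\log T)$ regret for non-convex Lipschitz losses. Their algorithm is told the strong convexity constant of the cumulative loss after each round, and it benefits from this curvature only while the curvature lasts. We show that the curvature need not be known, need not come from convexity, and need not last. Let $M_t$ be the largest quadratic growth constant that the cumulative loss has had up to round $t$. For losses that are $L$-Lipschitz in $\ell_1$ on a subset of $\mathbb R^d$ of $\ell_1$ diameter $\Delta$, we obtain expected regret
$$O\Big(\sum_{t=1}^T\min\Big\{L\Delta\sqrt{d/t},\ \frac{dL^2}{M_t}\Big\}\Big)$$
with $O(\log^2 t)$ calls in round $t$ to a sufficiently accurate, linearly perturbed offline oracle. For example, if the first one percent of the losses are strongly convex and the rest are arbitrary, the regret is $O(\log T)$. The earlier algorithm can suffer $\Omega(\sqrt T)$ on such sequences. We prove a lower bound that matches ours up to an absolute constant in every dimension.

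## 1 Introduction

Curvature determines how fast one can learn online. Convex Lipschitz losses allow regret $O(\sqrt T)$ (Zinkevich, 2003), strongly convex ones allow $O(\log T)$ (Hazan et al., 2007), and a single algorithm attains the rates in between (Bartlett et al., 2007).

With an offline optimization oracle, much of this picture survives without convexity. Suggala and Netrapalli (2020) proved that FTPL has $O(\sqrt T)$ regret for arbitrary Lipschitz losses. Charikar, Pabbaraju and Tewari (2026), henceforth CPT, made this guarantee adapt to curvature. If $S_t$ is the strong convexity constant of the sum of the first $t$ losses, their algorithm AdaFTPL has regret of order
$$\inf_{\rho>0}\Big[\rho+\sum_{t=1}^T\min\Big\{\frac1\rho,\frac1{S_t}\Big\}\Big], \tag{1}$$
with the dimension and scale parameters held fixed. They also proved that (1) is optimal in one dimension when $S_t$ is non-decreasing.

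Non-convex losses, however, can make $S_t$ decrease. A small bump far from the minimizer is enough to make it zero, and $k$ rounds with $S_t=0$ push (1) up to at least $\sqrt k$. This leads to the following question:

> *Once the cumulative loss has been curved, can later losses take the benefit away from the learner?*

We show that they cannot. Regret is governed by the *peak* curvature $M_t=\max_{\tau\le t}Q_\tau$, where $Q_\tau\ge S_\tau$ only measures quadratic growth away from the global minimizer. To flatten the cumulative loss, the adversary has to favor points far from the leader. A learner who puts enough probability on those points profits from the flattening, and the profit pays for the hard rounds that follow.

We make three contributions.

- **Regret in terms of peak curvature.** Our algorithm, Anchored FTPL, replaces (1) by $\sum_t\min\{1/\sqrt t,1/M_t\}$ (Theorem 1). This is never larger than a constant times (1), and it can be $O(\log T)$ on sequences where the actual regret of AdaFTPL is $\Omega(\sqrt T)$ (Proposition 3). The algorithm receives neither curvature information nor the horizon, and the decision set may be non-convex.

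- **Adaptivity without tuning.** For FTPL with one oracle call per round, we sharpen the main theorem of CPT for every noise schedule (Theorem 4). The sharper bound shows that, with centered noise, the fixed schedule $\rho_t\propto\sqrt t$ already adapts to the current curvature $Q_t$.

- **Optimality in every dimension.** We prove a lower bound that matches Theorem 1 up to an absolute constant, including the dependence on $d$ (Theorem 5).

## 2 Related Works

**Oracles in Non-Convex Online Learning.** FTPL is due to Hannan (1957) and Kalai and Vempala (2005). Agarwal et al. (2019) showed that linear perturbations suffice for non-convex Lipschitz losses, and Suggala and Netrapalli (2020) obtained the $\sqrt T$ rate. The closest work to ours is CPT, whose model we adopt.

**Adapting to Easy Sequences.** FlipFlop (de Rooij et al., 2014) and SMART (Banerjee et al., 2024) compete with the better of Follow-the-Leader (FTL) and a worst-case bound, without curvature information. Both benchmarks can be of order $\sqrt T$ once the curvature disappears. For convex losses, there are methods for unknown curvature (van Erven and Koolen, 2016) and for rounds that lack curvature (Kamijima and Ito, 2024; Asgari, 2026). Fast rates are also known for curved decision sets (Huang et al., 2017) and under quadratic growth conditions (Garber, 2019). We know of no earlier peak-curvature bound for non-convex losses.

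**Random Playout and Barriers.** Perturbing by a simulated future is the random playout method of Rakhlin et al. (2012). Our one-step inequality (Lemma 6) combines it with the two-point argument behind the vector-contraction inequality of Maurer (2016). Theorem 4 uses the smoothing view of FTPL (Abernethy et al., 2014). Trading regret against distant comparators for regret against nearby ones is familiar from parameter-free learning (Orabona and Pál, 2016). Our noise is controlled by a barrier potential of the kind used in algorithmic proofs of Spencer's theorem (Bansal et al., 2022; Pesenti and Vladu, 2023).

## 3 Anchored FTPL

**Problem Setup.** The decision set $\mathcal X\subset\mathbb R^d$ is compact, with $\ell_1$ diameter $\Delta>0$ and $\ell_\infty$ diameter $D$. Thus $\Delta\le dD$. In round $t$ the learner picks $x_t\in\mathcal X$ while the adversary picks a loss $f_t$ that is $L$-Lipschitz in $\ell_1$. Both choices may depend on earlier rounds, and $f_t$ is then revealed. With $F_t=\sum_{i\le t}f_i$,
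$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{\mathcal X}F_T .$$
We set $1/0=\infty$. The letter $C$ denotes absolute constants that may change between occurrences.

**Curvature.** Let $x_t^*$ minimize $F_t$. The *quadratic growth constant* $Q_t$ is the largest $q\ge0$ such that
$$F_t(x)\ge F_t(x_t^*)+\tfrac q2\|x-x_t^*\|_1^2\qquad\text{for all }x\in\mathcal X .$$
The *peak curvature* is $M_t=\max_{\tau\le t}Q_\tau$, with $M_0=Q_0=0$. Let $S_t$ be the strong convexity constant of $F_t$ in $\ell_1$, taken to be zero if $F_t$ or $\mathcal X$ is not convex. Then
$$S_t\le Q_t\le M_t\le 4Lt/\Delta . \tag{2}$$
The last inequality holds because $F_t$ is $Lt$-Lipschitz and some point is at distance at least $\Delta/2$ from $x_t^*$.

**Approximate Optimization Oracle.** The call $\mathcal O(f,\theta)$ returns a point of $\mathcal X$ that minimizes $f(x)-\langle\theta,x\rangle$ to within $\alpha+\beta\|\theta\|_1$. We only pass it sums of observed losses with weights in $[0,1]$. The learner knows $d,L,\Delta,\alpha$ and can evaluate the observed losses.

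The algorithm has two subroutines.

**The Noise.** For a block length $N$, put $s=8L\sqrt{dN}$ and $\eta=1/(2\sqrt N)$. We define a random walk in $\mathbb R^d$ started at $0$. At state $\theta$, let $b>\|\theta\|_\infty$ be the unique solution of
$$\sum_{i=1}^d\Big[\frac1{(b-\theta_i)^2}+\frac1{(b+\theta_i)^2}\Big]=\frac{2d}{s^2}. \tag{3}$$
Move each coordinate $i$ by $\pm\eta(b-|\theta_i|)$, with independent uniform signs. Let $\nu_{N,n}$ be the law of the walk after $n$ steps.

**The Price Test.** After round $t$, compute $c_t=\mathcal O(F_t,0)$ and set
$$\psi_t(x)=F_t(x)-F_t(c_t)+L\Delta/t+5\alpha .$$
Draw $1+\lceil216\ln t\rceil$ independent uniform vectors in $\{\pm1\}^d$. For each such vector $\varepsilon$, each sign, and each $\lambda=2^iL/t$ with integer $0\le i\le\log_2(12t^2)$, compute $y=\mathcal O(F_t,\pm\lambda\varepsilon)$ and record $\langle\varepsilon,y-c_t\rangle^2/\psi_t(y)$. The *price* is
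$$p_t=dL^2\cdot\max\{\Delta/(Lt),\ \text{largest recorded value}\}.$$
It estimates the regret per future round that the shape of $F_t$ can guarantee.

> **Algorithm 1: Anchored FTPL**
>
> Put $a=L\Delta\sqrt d$. Start with the *anchor* $\tau=0$, where $\psi_0=0$ and $p_0=\infty$. Divide the rounds after the current anchor into consecutive blocks $j=0,1,\dots$ of lengths $N_j=64^j$, and let $B_j=\min\{p_\tau N_j,\ a\sqrt{N_j}\}$.
>
> For $t=1,2,\dots$:
>
> 1. Suppose $t$ is the $i$-th round of block $j$. Let $G$ be the sum of the $i-1$ earlier losses of this block. Draw a fresh $\theta\sim\nu_{N_j,N_j-i}$.
> 2. For $k=1,\dots,2+\lceil\log_2t\rceil$, compute $y_k=\mathcal O(2^{-k}F_\tau+G,\theta)$.
> 3. Play the $y_k$ that minimizes $2^{-k}\psi_\tau(y_k)+4^kB_j+G(y_k)-\langle\theta,y_k\rangle$.
> 4. Observe $f_t$ and run the price test. If $p_t\le\min\{p_\tau,a/\sqrt t\}$, set $\tau\leftarrow t$, so that round $t+1$ begins a new block $0$.

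For non-negative numbers $m_1,\dots,m_T$, define
$$\Gamma_T(m)=\sum_{t=1}^T\min\Big\{L\Delta\sqrt{\frac dt},\ \frac{dL^2}{m_t}\Big\}.$$

**Theorem 1 (Peak-Curvature Regret).** *Let $\alpha\le L\Delta$ and $\beta\le\Delta/(8dT)$. Let $m_1,\dots,m_T\ge0$ be numbers such that $M_t\ge m_t$ almost surely. For a fixed loss sequence, one can take $m_t=M_t$. Algorithm 1 makes $O(\log^2(t+1))$ oracle calls in round $t$, and*
$$\mathbb E[\mathrm{Regret}_T]\le C\big(\Gamma_T(m)+\alpha T+\beta L(dT)^{3/2}\big).$$

The full proof is in Appendix A.

**Proof Sketch.** Within a block the noise *shrinks*, by one step of the walk per round. Removing a step pays for the instability of that round. Consequently, with a regularizer $R$, the regret of a block of length $N$ against $u$ is at most
$$R(u)+\mathbb E_{\theta\sim\nu_{N,N}}\max_x[\langle\theta,x\rangle-R(x)],$$
whatever losses arrive in the block.

Suppose we take $R=F_\tau-\min F_\tau$. The term $R(u)$ is then free, since $u$ already trails the leader by that amount. By quadratic growth, the second term is at most $\mathbb E\|\theta\|_\infty^2/(2Q_\tau)=O(dL^2N/Q_\tau)$. The barrier $b$ in the walk avoids the extra $\log d$ that Gaussian noise would cost here.

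This uses up the lead in one block, and we do not know how many blocks the anchor must serve. Step 3 therefore uses the regularizer
$$R_j(x)=\min_{k\in\{1,2,\dots\}}\{2^{-k}\psi_\tau(x)+4^kB_j\}. \tag{4}$$
It grows fast enough to keep the second term at $O(B_j)$, yet $R_0+\dots+R_J\le\psi_\tau+8B_J$ for every $J$. One anchor can thus serve indefinitely. Finally, the test finds an anchor that is as good as the best one so far, up to a constant. ∎

**Corollary 2 (Rates).** *Fix $d,L,\Delta$, and let $\alpha=O(1/T)$ and $\beta=O(T^{-3/2})$. The expected regret of Algorithm 1 is always $O(\sqrt T)$. If $Q_t=\Omega(t^\gamma)$ just at the times $t=1,2,4,8,\dots$, then*
$$\mathbb E[\mathrm{Regret}_T]=\begin{cases}O(T^{1-\gamma}),&\tfrac12<\gamma<1,\\ O(\log T),&\gamma=1.\end{cases}$$
*If the first $n$ losses are $\Omega(1)$-strongly convex and the rest are arbitrary, the expected regret is $O(\log n+\min\{T/n,\sqrt T\})$.*

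This follows by taking $m_t=\Omega(t^\gamma)$ and $m_t=\Omega(\min\{t,n\})$ in Theorem 1.

To compare with CPT, split the sum defining $\Gamma_T$ at $t=\rho^2/(dL^2)$. For every $\rho>0$, this gives
$$\Gamma_T(m)\le2dD\rho+\sum_{t=1}^T\min\Big\{\frac{d^2L^2D}\rho,\frac{dL^2}{m_t}\Big\}. \tag{5}$$
Since $M_t\ge S_t$, the quantity $\Gamma_T(M)$ is at most $2d$ times the bound in their Theorem 1 under the best schedule in hindsight. Their tuning guarantee likewise allows constants that depend on $d$. Theorem 5 shows that the factor $d$ in $dL^2/M_t$ is necessary. In the other direction, the gap can be polynomial in $T$.

**Proposition 3 (Separation).** *Let $\mathcal X=[-1,1]$, $L=1$ and $\alpha=\beta=0$, and let $3n\le T$ with $n=\Omega(T)$. There is a loss sequence whose first $n$ losses are $1$-strongly convex, on which AdaFTPL with the tuning rule of CPT has expected regret $\Omega(\sqrt T)$. On this sequence Algorithm 1 has expected regret $O(\log T)$.*

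For the logarithmic rate, Corollary 2 asks for $\beta=O(T^{-3/2})$, whereas CPT need only $\beta=O(1/T)$. If the oracle accepts the linear term as part of its first argument, as their definition permits, then $\beta$ plays no role.

### 3.1 One oracle call per round

Now consider ordinary FTPL with centered noise. It plays $x_t=\mathcal O(F_{t-1},\rho_tZ_t)$, where the $Z_t$ are independent standard Gaussian vectors. Put $\bar\rho=L\sqrt{2\pi d}$ and $\omega=\mathbb E\|Z_1\|_\infty^2=O(\log 2d)$.

**Theorem 4 (Localized FTPL Regret).** *Let $0=\rho_0<\rho_1\le\dots\le\rho_T$ be bounded, with $\rho_t$ determined before round $t$. Let $W_t=\min\{dD,\ 2\omega(\rho_t+\bar\rho)/Q_{t-1}\}$. Then*
$$\mathbb E[\mathrm{Regret}_T]\le\mathbb E\sum_{t=1}^T\Big[\min\Big\{\frac{\pi dL^2W_t}{\rho_t},\frac{2L^2}{S_t}\Big\}+(\rho_t-\rho_{t-1})W_t+2(\alpha+\beta d\rho_t)\Big].$$

Replacing $W_t$ by $dD$ gives at most twice the bound in Theorem 1 of CPT, for every schedule and all values of $d,\alpha,\beta$. The gain is that curvature now also reduces the cost of raising the noise. In particular, with an exact oracle, the fixed schedule $\rho_t=L\sqrt{dt}$ has expected regret
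$$O\Big(\mathbb E\sum_{t=1}^T\min\Big\{\frac{d^{3/2}LD}{\sqrt t},\ \frac{dL^2\log2d}{Q_{t-1}}\Big\}\Big).$$
For fixed $d$, the rate (1) therefore requires no tuning to the curvature.

## 4 Lower Bound

Take $\mathcal X=[0,D]^d$, so that $\Delta=dD$. Define the minimax regret of a peak-curvature profile by
$$\mathfrak R_T(m)=\inf_{\mathcal A}\ \sup_{f_{1:T}:\ M_t\ge m_t\ \forall t}\ \mathbb E_{\mathcal A}[\mathrm{Regret}_T].$$
The supremum is over $L$-Lipschitz sequences. The algorithm $\mathcal A$ may know $m$ and $T$ and may use unlimited computation.

**Theorem 5 (Peak-Curvature Lower Bound).** *There are absolute constants $c_0,c>0$ such that, for all $d\ge1$, all $T\ge2d$, and all non-decreasing profiles with $0\le m_t\le c_0Lt/\Delta$,*
$$c\,\Gamma_T(m)\le\mathfrak R_T(m)\le C\,\Gamma_T(m).$$
*The lower bound holds even for sequences with $\max_{\tau\le t}S_\tau\ge m_t$ for all $t$.*

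By (2), the restriction on the size of $m_t$ is necessary up to the value of $c_0$.

The construction, given in Appendix B, alternates between two stages. One restores strong convexity using non-negative losses that vanish at a chosen center, so the learner gains nothing from it. The other places $e^{\Omega(d)}$ small bumps near the center and gives them random signs, as in the classical lower bound for experts (Cesa-Bianchi and Lugosi, 2006). The center then moves to the best bump. Moving centers also appear in the convex constructions of Abernethy et al. (2008) and CPT.

In one dimension, Theorem 1 also settles the problem in which $S_t\ge s_t$ is required in every round, for a sequence $s$ that need not be monotone. Let $\bar s_t=\max_{\tau\le t}s_\tau$ with $\bar s_0=0$, and suppose its increments are at most $L/(2D)$. Theorem 3 of CPT gives losses with $S_t=\bar s_t$ that force regret $\Omega(\inf_\rho[D\rho+\sum_t\min\{L^2D/\rho,L^2/\bar s_t\}])$. By (5) and Theorem 1, the minimax regret is $\Theta(\Gamma_T(\bar s))$.

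## 5 Conclusion

The largest curvature that the cumulative loss has ever had controls the regret for non-convex Lipschitz losses. An oracle-efficient learner attains the optimal bound of this form without being told the curvature. We leave open whether one linearly perturbed oracle call per round suffices for this bound.

## A Proofs from Section 3

We use two classical facts about a uniform $\varepsilon\in\{\pm1\}^d$.

- **Khintchine's inequality** (Szarek, 1976): $\mathbb E|\langle\varepsilon,v\rangle|\ge\|v\|_2/\sqrt2$.
- **Kahane's inequality** (de la Peña and Giné, 1999, Section 1.3): $\mathbb E\|\varepsilon\|^4\le9(\mathbb E\|\varepsilon\|^2)^2$ for every seminorm.

For a bounded function $V$, write $H_V(\theta)=\sup_{x\in\mathcal X}[\langle\theta,x\rangle-V(x)]$. Let $\ell_t$ be the expectation of $f_t(x_t)$ over the fresh perturbation of round $t$, conditional on the past and on $f_t$. Then $\mathbb E[\mathrm{Regret}_T]=\mathbb E[\sum_t\ell_t-\min F_T]$, also for adaptive adversaries.

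### A.1 One round

Call an integrable random vector $\xi$ *admissible* if $-\xi$ has the same law as $\xi$ and $\mathbb E|\langle\xi,v\rangle|\ge2L\|v\|_1$ for all $v$.

**Lemma 6.** *Suppose $x$ minimizes $V-\langle\theta,\cdot\rangle$ to within $e$. If $f$ is $L$-Lipschitz and $\xi$ is admissible, then*
$$f(x)+H_{V+f}(\theta)\le\mathbb E_\xi H_V(\theta+\xi)+e .$$

*Proof.* Let $\phi=\langle\theta,\cdot\rangle-V$ and fix $y\in\mathcal X$. Evaluate one of the two suprema below at $x$ and the other at $y$, in the better order. This gives
$$H_V(\theta+\xi)+H_V(\theta-\xi)\ge\phi(x)+\phi(y)+|\langle\xi,y-x\rangle| .$$
Take expectations, divide by two, and use $\phi(x)\ge\phi(y)-e$:
$$\mathbb EH_V(\theta+\xi)\ge\phi(y)-e+L\|y-x\|_1\ge\phi(y)-f(y)+f(x)-e .$$
Now take the supremum over $y$. ∎

### A.2 The noise

**Lemma 7.** *Conditional on the current state, each step of the walk is admissible. For $0\le n\le N$, a vector $\theta\sim\nu_{N,n}$ has mean zero, and every seminorm satisfies*
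$$\mathbb E\|\theta\|^4\le C\big(dL^2N\cdot\mathbb E\|\varepsilon\|^2\big)^2 .$$
*In particular, $\mathbb E\|\theta\|_\infty\le CL\sqrt{dN}$.*

*Proof.* Let $w_i=\eta(b-|\theta_i|)$ be the step sizes, and note that $\eta s=4L\sqrt d$. By (3),
$$\sum_iw_i^{-2}\le\frac{2d}{\eta^2s^2}=\frac1{8L^2}.$$
The step $\xi$ is symmetric. Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E|\langle\xi,v\rangle|\ge\frac{(\sum_iw_i^2v_i^2)^{1/2}}{\sqrt2}\ge\frac{\|v\|_1}{\sqrt2\,(\sum_iw_i^{-2})^{1/2}}\ge2L\|v\|_1 .$$

Next we bound $\|\theta\|_\infty$. List the numbers $\pm\theta_i$ as $\vartheta_1,\dots,\vartheta_{2d}$, and let $\operatorname{avg}_j$ be the average over these $2d$ indices. Define
$$\Psi(\theta)=\min_{b>\|\theta\|_\infty}\Big[b+s^2\operatorname{avg}_j\frac1{b-\vartheta_j}\Big].$$
Then $\Psi(\theta)\ge\|\theta\|_\infty$ and $\Psi(0)=2s$, and the minimizer is the solution $b$ of (3). With $g_j=b-\vartheta_j$, equation (3) reads $s^2\operatorname{avg}_jg_j^{-2}=1$. By Cauchy–Schwarz, $s^2\operatorname{avg}_jg_j^{-1}\le s$.

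A step changes $\vartheta_j$ by a mean-zero amount $\zeta_j$ with $|\zeta_j|\le\eta g_j\le g_j/2$. Hence
$$\frac1{g_j-\zeta_j}=\frac1{g_j}+\frac{\zeta_j}{g_j^2}+\frac{\zeta_j^2}{g_j^2(g_j-\zeta_j)}\le\frac1{g_j}+\frac{\zeta_j}{g_j^2}+\frac{2\eta^2}{g_j}.$$
The old value of $b$ remains feasible after the step, so
$$\Psi(\theta+\xi)\le\Psi(\theta)+Y+2\eta^2s,\qquad Y=s^2\operatorname{avg}_j\zeta_j/g_j^2 .$$
Here $Y$ has conditional mean zero and $|Y|\le\eta s$. Since $N\eta^2=1/4$, Azuma's inequality shows that after $n\le N$ steps,
$$\Pr\big[\|\theta\|_\infty>(5/2+u)s\big]\le e^{-2u^2}\qquad(u\ge0).$$
Thus $\mathbb E\|\theta\|_\infty^4\le Cs^4$.

Finally, the transition rule commutes with sign changes of the coordinates. So $\theta$ has the law of $(\varepsilon_i|\theta_i|)_i$ for an independent $\varepsilon$, and it has mean zero. The function $w\mapsto\mathbb E_\varepsilon\|(\varepsilon_iw_i)_i\|^4$ is convex, so its maximum on $[-r,r]^d$ is its value $r^4\mathbb E\|\varepsilon\|^4$ at the vertices. Therefore $\mathbb E\|\theta\|^4\le\mathbb E\|\theta\|_\infty^4\cdot\mathbb E\|\varepsilon\|^4$, and Kahane's inequality finishes the proof. ∎

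### A.3 The price test

Since $\alpha\le L\Delta$, for $t\ge1$ we have
$$L\Delta/t+4\alpha\le\psi_t(x)\le7L\Delta t . \tag{6}$$
Define a seminorm and the *true price* by
$$\|\theta\|_{(t)}=\max_{x\in\mathcal X}\frac{|\langle\theta,x-c_t\rangle|}{\sqrt{\psi_t(x)}},\qquad P_t=dL^2\,\mathbb E_\varepsilon\|\varepsilon\|_{(t)}^2 .$$
Let $\kappa=\max\{1,\max_{1\le t\le T}(P_t/p_t)^2\}$.

**Lemma 8.** *Under the assumptions of Theorem 1, we always have $p_t\le4dL^2/Q_t$. Moreover, $\mathbb E\kappa\le66$.*

*Proof.* **The price is never too high.** The triangle inequality and quadratic growth give
$$\tfrac{Q_t}4\|x-c_t\|_1^2\le[F_t(x)-F_t(x_t^*)]+[F_t(c_t)-F_t(x_t^*)]\le F_t(x)-F_t(c_t)+2\alpha\le\psi_t(x).$$
So every recorded value is at most $4/Q_t$. By (2), so is $\Delta/(Lt)$.

**Each sampled seminorm is found up to a factor of two.** Fix a sampled $\varepsilon$ and let $u=\|\varepsilon\|_{(t)}$. We claim that $p_t\ge dL^2u^2/4$. We may assume $u^2>\Delta/(Lt)$. Since both signs are queried, we may also assume that some $x$, with $z=\psi_t(x)$, satisfies $\langle\varepsilon,x-c_t\rangle=u\sqrt z$.

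Put $\lambda^*=2\sqrt z/u=2z/\langle\varepsilon,x-c_t\rangle$. By (6), $2L/t\le\lambda^*\le6Lt$, so the test uses some $\lambda\in[\lambda^*,2\lambda^*]$. For this $\lambda$,
$$z\le\tfrac12\lambda u\sqrt z,\qquad\alpha\le\tfrac z4\le\tfrac18\lambda u\sqrt z,\qquad\beta d\lambda\le\frac{\lambda\Delta}{8t}\le\tfrac18\lambda u\sqrt z .$$
The last inequality uses $u^2z\ge\Delta^2/t^2$. The answer $y=\mathcal O(F_t,\lambda\varepsilon)$ therefore satisfies
$$\lambda\langle\varepsilon,y-c_t\rangle-\psi_t(y)\ge\lambda u\sqrt z-z-\alpha-\beta d\lambda\ge\tfrac14\lambda u\sqrt z\ge\tfrac1{16}\lambda^2u^2 .$$
By the AM–GM inequality, the left side is at most $\lambda^2\langle\varepsilon,y-c_t\rangle^2/(4\psi_t(y))$. So the recorded value is at least $u^2/4$, which proves the claim.

**The price is rarely too low.** Condition on $F_t$ and $c_t$. The Paley–Zygmund and Kahane inequalities give
$$\Pr\big[\|\varepsilon\|_{(t)}^2\ge\tfrac12\mathbb E\|\varepsilon\|_{(t)}^2\big]\ge\tfrac1{36}.$$
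Hence $p_t\ge P_t/8$, except with probability $(35/36)^{216\ln t}\le t^{-6}$. In all cases $P_t\le dL\Delta t$ by (6), and $p_t\ge dL\Delta/t$, so $(P_t/p_t)^2\le t^4$. It follows that $\mathbb E\kappa\le64+\sum_tt^{-2}\le66$. ∎

### A.4 Proof of Theorem 1

The number of oracle calls is immediate from the algorithm. Steps 1–4 below hold on every realized history, so the random ending times of blocks cause no difficulty.

**Step 1: The algorithm uses the regularizer (4).** If $\tau\ge1$, then $B_j\ge B_0\ge L\Delta/\tau$. By (6), the term $k=1$ in (4) is at most $8\tau^2B_j$. So the minimum in (4) is attained in the range of $k$ that the algorithm tries. If $\tau=0$, it is attained at $k=1$.

Exchanging the minima over $x$ and $k$ shows that $x_t$ minimizes $R_j+G-\langle\theta,\cdot\rangle$ to within $\alpha+\beta\|\theta\|_1$. Since $N_j\le64t$, Lemma 7 bounds the mean of this error by
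$$e_t:=\alpha+C\beta Ld^{3/2}\sqrt t .$$

**Step 2: One block.** Consider block $j$ of anchor $\tau$. Write $N=N_j$, let $G_i$ be the sum of the first $i$ losses of the block, and set
$$U_i=\mathbb E_{\theta\sim\nu_{N,N-i}}H_{R_j+G_i}(\theta).$$
If $t$ is the $i$-th round of the block, apply Lemma 6 with $\xi$ equal to the next step of the walk from $\theta$. Averaging over $\theta$ gives $\ell_t+U_i\le U_{i-1}+e_t$.

Since the noise has mean zero, $U_i\ge-R_j(u)-G_i(u)$ for all $u\in\mathcal X$. Thus, whether or not the block is completed,
$$\sum_{t\in\text{block}}(\ell_t-f_t(u)-e_t)\le R_j(u)+U_0 . \tag{7}$$

We claim that $U_0\le C\kappa B_j$. For any fixed $c$, we have $U_0=\mathbb E\max_x[\langle\theta,x-c\rangle-R_j(x)]$ with $\theta\sim\nu_{N,N}$.

If $B_j=a\sqrt N$, take any $c\in\mathcal X$. Since $R_j\ge0$, we get $U_0\le\Delta\,\mathbb E\|\theta\|_\infty\le CB_j$.

Otherwise $\tau\ge1$ and $B_j=p_\tau N$. Take $c=c_\tau$. For all $x$ and $k$, two applications of AM–GM give
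$$\langle\theta,x-c_\tau\rangle-2^{-k}\psi_\tau(x)-4^kB_j\le\frac{2^k\|\theta\|_{(\tau)}^2}4-4^kB_j\le\frac{\|\theta\|_{(\tau)}^4}{64B_j}.$$
By Lemma 7, $U_0\le C(P_\tau N)^2/B_j=C(P_\tau/p_\tau)^2B_j$. This proves the claim.

**Step 3: One anchor.** Suppose that, up to time $T$, anchor $\tau$ is used in rounds $\tau+1,\dots,\tau+n$, where $n\ge1$. Let $J$ be the last block it begins. We have $B_{j+1}\ge8B_j$. Choosing $k=J-j+1$ in (4) gives
$$\sum_{j=0}^JR_j(u)\le\sum_{j=0}^J\Big[2^{-(J-j+1)}\psi_\tau(u)+4\cdot2^{-(J-j)}B_J\Big]\le\psi_\tau(u)+8B_J .$$
Also $\psi_\tau(u)\le F_\tau(u)-\min F_\tau+B_J+5\alpha$. This is clear for $\tau=0$, and follows from $B_J\ge L\Delta/\tau$ otherwise.

Sum (7) over the blocks, with $u$ a minimizer of $F_{\tau+n}$. The terms $F_\tau(u)$ cancel, leaving
$$\sum_{t=\tau+1}^{\tau+n}(\ell_t-e_t)\le\min F_{\tau+n}-\min F_\tau+C\kappa B_J+5\alpha . \tag{8}$$
Since $N_J\le64n$, we have $B_J\le64\min\{p_\tau n,a\sqrt n\}$. Moreover,
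$$\min\{p_\tau n,a\sqrt n\}\le\sqrt2\sum_{t=\tau+1}^{\tau+n}\min\{p_\tau,a/\sqrt t\}. \tag{9}$$
If $n\ge\tau$, this holds because $t\le2n$. If $n<\tau$, it holds because the anchor was accepted with $p_\tau\le a/\sqrt\tau\le\sqrt2\,a/\sqrt t$.

**Step 4: All anchors.** After the update in round $i$, we have $\min\{p_\tau,a/\sqrt i\}\le p_i$, whether or not the anchor changed. The price of the anchor never increases. By Lemma 8, the anchor in force in round $t$ therefore satisfies
$$\min\{p_\tau,a/\sqrt t\}\le\min\{a/\sqrt t,\ 4dL^2/M_{t-1}\}.$$
There are at most $T$ anchors. Summing (8) over them and using (9),
$$\sum_{t=1}^T\ell_t-\min F_T\le C\kappa\sum_{t=1}^T\min\Big\{\frac a{\sqrt t},\frac{dL^2}{M_{t-1}}\Big\}+5\alpha T+\sum_{t=1}^Te_t .$$
After a shift of the index, the first sum on the right is at most $a+\Gamma_T(m)$. By (2), $dL^2/m_1\ge dL\Delta/4\ge a/4$, so $a\le4\Gamma_T(m)$. Taking expectations and using $\mathbb E\kappa\le66$ proves the theorem. ∎

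### A.5 Proof of Proposition 3

Play $x^2/2$ for $n$ rounds, then $-x^2/2$ for $n$ rounds, then $\varepsilon_tx$ for $n$ rounds with independent uniform signs. All remaining losses are zero. Corollary 2 gives the upper bound for every choice of signs.

Here AdaFTPL minimizes $F_{t-1}(x)-\rho_t\sigma_tx$ with $\sigma_t\sim\mathrm{Exp}(1)$. Its scales are non-decreasing, and $\rho_t$ minimizes $2\rho+\sum_{i<t}\min\{250/\rho,2/S_i\}$ over $\rho\ge r$, for a fixed $r>0$. For $i<2n$ we have $S_i=\min\{i,2n-i\}$. Comparing with $\rho=r$ gives
$$\rho_{2n}\le r+\sum_{i<2n}1/S_i=O(\log n).$$

The learner's loss in the first stage is non-negative. In the second stage $F_{t-1}=jx^2/2$ for $j=n,\dots,1$, and $x_t=\min\{1,\rho_t\sigma_t/j\}$. Its expected loss there is at least
$$-\tfrac12\sum_{j=1}^n\min\{1,2\rho_{2n}^2/j^2\}=-O(\log n).$$
Its expected loss in the third stage is zero. On the other hand, $\mathbb E\min F_T=-\mathbb E|\sum_t\varepsilon_t|\le-\sqrt{n/2}$. So some choice of signs gives expected regret at least $\sqrt{n/2}-O(\log n)$. ∎

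### A.6 Proof of Theorem 4

Let $h_t(\rho)=\mathbb E_ZH_{F_t}(\rho Z)$. This function is convex and even, hence non-decreasing for $\rho\ge0$, and $h_t(0)=-\min F_t$. For every fixed $c\in\mathbb R^d$,
$$h_t(\rho)-h_t(0)=\mathbb E\max_x\big[\rho\langle Z,x-c\rangle-(F_t(x)-\min F_t)\big].$$
Taking $c$ to be the center of a cube of side $D$ containing $\mathcal X$ bounds this by $\rho dD/2$. Taking $c=x_t^*$ bounds it by $\rho^2\omega/(2Q_t)$. With $r=\rho_t+\bar\rho$, convexity shows that every slope of $h_{t-1}$ on $[0,r]$ is at most
$$\frac{h_{t-1}(2r)-h_{t-1}(0)}r\le W_t . \tag{10}$$

Put $e_t=\alpha+\beta d\rho_t$, which bounds the mean oracle error. The vector $\bar\rho Z$ is admissible, since $\mathbb E|\langle\bar\rho Z,v\rangle|=2L\sqrt d\,\|v\|_2$. Lemma 6 and (10) give
$$\ell_t+h_t(\rho_t)\le h_{t-1}\Big(\sqrt{\rho_t^2+\bar\rho^2}\Big)+e_t\le h_{t-1}(\rho_t)+\frac{\pi dL^2W_t}{\rho_t}+e_t . \tag{11}$$

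If $S_t>0$, we also use the usual strong convexity argument, as CPT do. Fix $\theta=\rho_tZ_t$ and let $e=\alpha+\beta\|\theta\|_1$. Let $y$ minimize $F_t-\langle\theta,\cdot\rangle$, let $g$ be the suboptimality of $x_t$ for this objective, and let $\delta=\|x_t-y\|_1$. Then $S_t\delta^2/2\le g\le L\delta+e$, so
$$g=2g-g\le2L\delta-S_t\delta^2/2+2e\le2L^2/S_t+2e .$$
Also $f_t(x_t)+H_{F_t}(\theta)\le H_{F_{t-1}}(\theta)+g$. Averaging gives
$$\ell_t+h_t(\rho_t)\le h_{t-1}(\rho_t)+2L^2/S_t+2e_t . \tag{12}$$

By (10), $h_{t-1}(\rho_t)\le h_{t-1}(\rho_{t-1})+(\rho_t-\rho_{t-1})W_t$. Substitute this into the better of (11) and (12), and sum over $t$. The theorem follows from $h_0(0)=0$ and $h_T(\rho_T)\ge-\min F_T$. ∎

## B Proofs from Section 4

The upper bound in Theorem 5 is Theorem 1 with an exact oracle. We prove the lower bound in five steps.

### Step 1: A packing and its random walks

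Choose a maximal set $\mathcal V\subseteq\{0,1\}^d$ with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $e^{-d/8}2^d$ points. Hence $|\mathcal V|\ge e^{d/8}$, and in particular $|\mathcal V|\ge2$.

Let $(Z_v)_{v\in\mathcal V}$ be independent sums of $n\ge d$ uniform signs. For an absolute constant $c_1\in(0,1]$,
$$\mathbb E\max_vZ_v\ge c_1\sqrt{dn},\qquad\mathbb E\max_v|Z_v|\le2\sqrt{dn}. \tag{13}$$
The second inequality follows from the sub-Gaussian maximal bound $\sqrt{2n\ln(2|\mathcal V|)}$.

For the first, let $Y=\max_vZ_v$. Khintchine's inequality, applied to the difference of two walks, gives $\mathbb EY\ge\sqrt n/2$. This suffices for $d<24$. Otherwise let $q=\lfloor d/24\rfloor$, and split the $n$ signs into $q$ groups of size at least $n/(2q)$. By Paley–Zygmund and symmetry, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32\ge e^{-3}$. So
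$$\Pr\big[Z_v\ge\sqrt{qn/8}\big]\ge e^{-3q}\ge1/|\mathcal V| .$$
Thus $Y\ge\sqrt{qn/8}$ with probability at least $1/2$. The negative part of $Y$ has mean at most $\sqrt n$, so $\mathbb EY\ge\sqrt{qn/32}-\sqrt n$. Together with $\mathbb EY\ge\sqrt n/2$, this gives $3\,\mathbb EY\ge\sqrt{qn/32}$ and proves (13).

### Step 2: The hard distribution

Fix an integer $\Lambda\ge16$ with $3/(\sqrt\Lambda-1)\le c_1/32$, and let $c_0=1/(8\Lambda)$. Extend the profile by $m_t=m_T$ for $t>T$. Put $t_0=0$, and for $k\ge1$ put
$$n_k=d\Lambda^{k-1},\qquad t_k=2\sum_{j\le k}n_j,\qquad\mu_k=m_{t_{k+1}},\qquad r_k=\min\Big\{\frac\Delta2,\frac{c_1L\sqrt{dn_k}}{16\mu_k}\Big\}.$$
We have $t_k\le4n_k$, so the assumption on the profile gives
$$\mu_k\Delta\le Ln_k/2 . \tag{14}$$
Epoch $k$ consists of rounds $t_{k-1}+1,\dots,t_k$. Let $K\ge1$ satisfy $t_K\le T<t_{K+1}$. All losses after round $t_K$ are zero.

Epoch $k$ starts with a center $z_k\in\mathcal X$, a value $w_k=F_{t_{k-1}}(z_k)$ and a slope $A_k\ge0$. Initially $z_1=0$ and $w_1=A_1=0$. Define
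$$\Phi_k(x)=w_k+A_k\|x-z_k\|_1+\frac{\mu_kd}2\|x-z_k\|_2^2 .$$
This function is $\mu_k$-strongly convex in $\ell_1$, and it is $(A_k+\mu_k\Delta)$-Lipschitz on $\mathcal X$.

**Repair stage.** In each of the first $n_k$ rounds of the epoch, play $(\Phi_k-F_{t_{k-1}})/n_k$. The exception is $k=1$, where we choose the losses so that
$$F_t(x)=\tfrac d2\min\{\mu_1,Lt/\Delta\}\,\|x\|_2^2\qquad(t\le n_1).$$
In either case the cumulative loss at the end of the stage is $\Phi_k$. For $k=1$ this uses (14).

**Random stage.** Let $\sigma_i=1$ if the $i$-th coordinate of $z_k$ is at most $D/2$, and $\sigma_i=-1$ otherwise. For $v\in\mathcal V$, define
$$y_v=z_k+\frac{r_k}d(\sigma_iv_i)_i,\qquad\varphi_v(x)=\max\{0,\ r_k/8-\|x-y_v\|_1\}.$$
Since $r_k/d\le D/2$, each $y_v$ lies in $\mathcal X$. In each of the remaining $n_k$ rounds, play $f_t=-L\sum_v\varepsilon_{t,v}\varphi_v$, with independent uniform signs.

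Let $Z_v$ be the sum of $\varepsilon_{t,v}$ over this stage, and let $v^*$ maximize $Z_v$. Set
$$z_{k+1}=y_{v^*},\qquad w_{k+1}=F_{t_k}(z_{k+1}),\qquad A_{k+1}=A_k+\mu_kr_k+L\max_v|Z_v| .$$

### Step 3: Feasibility

The points $y_v$ are at pairwise $\ell_1$ distance at least $r_k/4$. So the $1$-Lipschitz bumps $\varphi_v$ are positive on disjoint sets, and any combination $\sum_v\lambda_v\varphi_v$ is $\max_v|\lambda_v|$-Lipschitz. In particular, the random losses are $L$-Lipschitz.

The losses of the first repair stage have the form $\frac{\delta d}2\|x\|_2^2$ with $0\le\delta\le L/\Delta$, so they are $L$-Lipschitz. For $k\ge2$, (14) gives $A_k\le\sum_{j<k}2Ln_j=Lt_{k-1}$. By induction, $F_{t_{k-1}}$ is $Lt_{k-1}$-Lipschitz. The Lipschitz constant of $\Phi_k-F_{t_{k-1}}$ is therefore at most
$$2Lt_{k-1}+\mu_k\Delta\le8Ln_k/\Lambda+Ln_k/2\le Ln_k ,$$
as required.

For $t\le n_1$, we have $S_t\ge\min\{\mu_1,Lt/\Delta\}\ge m_t$. At the end of repair stage $k$, the strong convexity constant is at least $\mu_k=m_{t_{k+1}}$. This covers all rounds from then until $t_{k+1}$. Hence $\max_{\tau\le t}S_\tau\ge m_t$ for all $t\le T$.

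### Step 4: The learner's expected loss is non-negative

Each random loss has conditional mean zero at the learner's move. It remains to show that the repair losses are non-negative, which is clear in the first epoch.

We have $F_{t_k}=\Phi_k-L\sum_vZ_v\varphi_v$. Expand the quadratic around $z_{k+1}$, using $d\|z_{k+1}-z_k\|_\infty\le r_k$, and bound the other terms by their Lipschitz constants. This gives
$$F_{t_k}(x)-w_{k+1}\le\big(A_k+\mu_kr_k+L\max_v|Z_v|\big)\|x-z_{k+1}\|_1+\frac{\mu_kd}2\|x-z_{k+1}\|_2^2 .$$
Since $\mu_k\le\mu_{k+1}$, it follows that $F_{t_k}\le\Phi_{k+1}$, as needed.

### Step 5: The comparator's gain

We have $\|z_{k+1}-z_k\|_1\le r_k$ and $d\|z_{k+1}-z_k\|_2^2\le r_k^2$. Therefore
$$w_k-w_{k+1}\ge r_k\Big(\frac L8\max_vZ_v-A_k-\frac{\mu_kr_k}2\Big).$$
By the definition of $r_k$, we have $\mu_kr_k/2\le c_1L\sqrt{dn_k}/32$. By (13) and the choice of $\Lambda$,
$$\mathbb EA_k\le\sum_{j<k}3L\sqrt{dn_j}\le c_1L\sqrt{dn_k}/32 .$$
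Since $r_k$ is deterministic, (13) now gives
$$\mathbb E[w_k-w_{k+1}]\ge\frac{c_1}{16}Lr_k\sqrt{dn_k}\ge\frac{c_1^2}{256}E_k,\qquad E_k:=\min\Big\{L\Delta\sqrt{dn_k},\frac{dL^2n_k}{\mu_k}\Big\}.$$
We have $\min F_T\le w_{K+1}$ and $w_1=0$. With Step 4, every learner therefore has expected regret at least $(c_1^2/256)\sum_{k\le K}E_k$.

It remains to compare this with $\Gamma_T(m)$. Its summand $g(t)=\min\{L\Delta\sqrt{d/t},dL^2/m_t\}$ is non-increasing, and $n_kg(t_{k+1})\le E_k$. So
$$\sum_{t_{k+1}<t\le t_{k+2}}g(t)\le2\Lambda^2n_k\,g(t_{k+1})\le2\Lambda^2E_k .$$
For the initial rounds, (14) gives $E_1=L\Delta d$, and hence
$$\sum_{t\le t_2}g(t)\le2L\Delta\sqrt{dt_2}\le4\sqrt\Lambda\,E_1 .$$
Thus $\Gamma_T(m)\le3\Lambda^2\sum_{k\le K}E_k$.

The random loss sequence does not depend on the learner's moves, and every realization is feasible by Step 3. For each learner, some fixed realization therefore forces expected regret at least $c\,\Gamma_T(m)$, where $c=c_1^2/(768\Lambda^2)$. This proves Theorem 5. ∎
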